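\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newenvironment{pf}[1][Proof]{\smallskip\noindent{\bf #1:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mv}{{\sf mv}}
\newcommand{\seq}{{\sf seq}}
\newcommand{\bat}{{\sf bat}}

\begin{document}
\title{Adaptive Crowdsourced Labeling with\\ Specialized Workers of Limited Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $d$-type worker-task specialization model when tasks may be assigned adaptively but no worker answers more than $r$ of them. A worker is correct with probability $p$ on tasks of the matched type and $q\in[1/2,p)$ on the others. We assume that types are hidden and uniform, $(d,p,q)$ are known, $p$ is bounded away from one, fresh workers are always available, and the number of tasks tends to infinity. Let $r_0=\ln d/D(p\|q)$ and $\Delta=2(p-q)$, and fix $\epsilon\in(0,1)$. For $r\ge(1+\epsilon)r_0$ and any target error $\alpha\le1/4$, we determine the minimum number of queries per task up to a constant factor, uniformly in $(d,p,q,r,\alpha)$. It is the smaller of the cost of majority voting and $\Delta^{-2}(d+\ln\frac1\alpha)(1+\frac{d}{r\Delta^2})$. We obtain the corresponding law when each worker must receive all tasks in one batch. For $q=1/2$, fixed $\alpha$ and $d\to\infty$, the workload $r_0$ is a sharp threshold. If $r\le(1-\epsilon)r_0$, no adaptive scheme improves on sequential majority voting, even in the leading constant. If $r\ge(1+\epsilon)r_0$, the optimal cost is smaller by a factor of order at least $\ln d$.
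\end{abstract}

\section{Introduction}
We study how many answers a crowdsourcing system must buy to label binary tasks when its workers are specialists who stay only briefly. A specialist is valuable only after the system has learned the specialty. Learning it costs queries, and the knowledge is lost when the worker leaves.

For workers without specialties, the role of adaptivity is well understood. In the single-coin Dawid-Skene model~\cite{ds}, Karger, Oh and Shah~\cite{kos} considered fleeting workers, each of whom receives one batch of tasks. They proved that, in the worst case over worker distributions, choosing the batches adaptively saves only a constant factor. Khetan and Oh~\cite{ko} showed that adaptivity helps when tasks differ in difficulty. In both models a worker's skill is a single number.

Shah and Lee~\cite{sl} introduced the $d$-type specialization model to ask when majority voting can be beaten if skill depends on the kind of task. Kim and Chung~\cite{kc} allowed unmatched workers to be informative, and Kim, Lee and Chung~\cite{klc} allowed general reliability matrices. When unmatched workers guess at random, the algorithms of~\cite{sl,kc} reduce the number of queries per task from order $d^2$ to order $d\ln d$. However, they first ask every worker on the order of $d^2\ln d$ questions, and then keep the same workers for the whole job.

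In this work, we cap the number of answers per worker at $r$ and optimize over all adaptive assignments and all inference algorithms. Take fixed $p<1$, $q=1/2$, a fixed target error and a large number of tasks. We show that majority voting is asymptotically optimal below a sharp workload threshold of order $\ln d$. Above the threshold, the optimal cost per task is $\Theta(d+d^2/r)$. It is $\Theta((d+d^2/r)\ln d)$ in the batch protocol of~\cite{kos}. Our theorems also give the dependence on $p$, $q$ and the target error.

\section{Problem Formulation}\label{sec:model}
There are $m$ tasks and an unlimited supply of workers. Task $i$ has a label $a_i\in\{-1,1\}$ and a type $t_i\in[d]$, where $d\ge2$, and worker $j$ has a type $w_j\in[d]$. These variables are independent, uniform and hidden. Given them, the answers $m_{ij}\in\{-1,1\}$ are independent. The answer $m_{ij}$ is \emph{matched} if $t_i=w_j$. It equals $a_i$ with probability $p$ if it is matched, and with probability $q$ otherwise. The parameters $(d,p,q)$ are known, and
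\[
1/2\le q<p\le p_{\max}<1
\]
for a fixed $p_{\max}$. No task of known label or type is supplied.

A \emph{scheme with workload $r\ge1$} queries distinct pairs $(i,j)$, at most $r$ for each worker, and then outputs labels $\hat a_i$. It may use a random seed. We distinguish three protocols, each contained in the previous one.
\begin{itemize}[leftmargin=*]
\item \textit{Sequential:} each query may depend on all earlier answers. The scheme may return to earlier workers.
\item \textit{Batch:} each worker receives a single set of tasks, which may depend on the answers of earlier workers~\cite{kos}.
\item \textit{Non-adaptive:} all queries are chosen in advance.
\end{itemize}
We require the total number of queries to have some deterministic bound, however large. Any terminating scheme can be truncated in this way at an arbitrarily small increase in error. The \emph{cost} $L$ is the expected total number of queries divided by $m$. It includes all queries spent on testing workers. The scheme must satisfy
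\begin{equation}\label{eq:err}
\frac1m\sum_{i=1}^m\pr(\hat a_i\ne a_i)\le\alpha,\qquad\text{where }\alpha\in(0,1/4].
\end{equation}
Let $L^*_\seq$ and $L^*_\bat$ be the upper limits, as $m\to\infty$, of the infimum cost in the first two protocols.

Write $D(x\|y)$ for the binary Kullback-Leibler divergence, and put
\[
\delta=2q-1,\quad \Delta=2(p-q),\quad s=\delta+\frac{\Delta}{d},\quad
\lambda=\ln\frac1\alpha,\quad r_0=\frac{\ln d}{D(p\|q)}.
\]
Thus $m_{ij}$ has conditional mean $a_i(\delta+\Delta\ind\{t_i=w_j\})$. The positive constants $c,C,d_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $p_{\max}$ and, where it appears, on $\epsilon\in(0,1)$.

Let $\xi$ be the likelihood ratio of ``matched'' to ``unmatched'' for one answer. It equals $p/q$ for a correct answer and $(1-p)/(1-q)$ for a wrong one. For an unmatched answer, $\xi$ has mean one and variance $\chi=(p-q)^2/(q(1-q))$. We repeatedly use the elementary estimates
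\[
D(p\|q)\asymp D(q\|p)\asymp\chi\asymp\Delta^2,\qquad |\ln\xi|\le C\Delta,\qquad \xi\le2,\qquad D(1-\alpha\|\alpha)\asymp\lambda .
\]

\section{Performance Baselines}
\subsection{Sequential Majority Voting}
A fresh worker's answer to task $i$ has mean $a_is$. Ask fresh workers until one label leads by $b$ votes. This is Wald's sequential test~\cite{wald}, and it is a batch scheme with workload one. Let $\rho=(1+s)/(1-s)$. By the gambler's ruin formulas, the error is $e_b=1/(1+\rho^b)$ and the expected number of votes is $b(1-2e_b)/s$. Take the least $b$ with $e_b<\alpha$, and truncate. The cost is then at most $(1+O(s))L_\mv$, where
\begin{equation}\label{eq:mv}
L_\mv:=\frac{D(1-\alpha\|\alpha)}{s\ln\rho}\asymp\frac{\lambda}{s^2}\le\frac{d^2\lambda}{\Delta^2}.
\end{equation}

\subsection{Worker Clustering and Adaptive Assignment}
The algorithms of~\cite{sl,kc} hire $n$ workers, give all of them the same $\Theta(d^2\Delta^{-4}\ln(n/\alpha))$ tasks, and cluster them by agreement. Every other task is sent to members of every cluster. For $q=1/2$ the cost is $O(d\Delta^{-2}\ln(d/\alpha))$, and the workload grows with $m$. The algorithms of~\cite{klc} also begin by clustering the workers, and the converse there concerns assignments fixed in advance.

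Ho, Jabbari and Vaughan~\cite{hjv} assign heterogeneous tasks adaptively to workers of limited capacity, with observed task types and supplied gold-standard tasks. Abraham et al.~\cite{aaks} let each task choose adaptively among given crowds. In our setting the crowds must first be found, and they must be replaced continually.

\begin{rem}[Contributions]
Define
\begin{equation}\label{eq:U}
U_\seq=\frac{d+\lambda}{\Delta^2}\left(1+\frac{d}{r\Delta^2}\right),\qquad
U_\bat=\frac{d}{\Delta^2}\left(\ln\frac d\alpha+\frac{d\ln d}{r\Delta^2}\right).
\end{equation}
Under the assumptions of Section~\ref{sec:model}, Theorems~\ref{thm:ach} and~\ref{thm:conv} show that, for $r\ge(1+\epsilon)r_0$,
\[
L^*_\seq\asymp\min\{L_\mv,U_\seq\},\qquad L^*_\bat\asymp\min\{L_\mv,U_\bat\}.
\]
Theorem~\ref{thm:thr} shows that $r_0$ cannot be replaced here by a smaller multiple of itself.

Our algorithm combines known tools: clustering by agreement~\cite{sl}, applied to tasks instead of workers, quickest search among many sequences~\cite{lpxg}, and early elimination of poor arms~\cite{emm}. The main contribution is the converse. It uses the standard change of measure for sequential experiments~\cite{wald,kcg} and the leave-one-out posteriors familiar from belief propagation~\cite{lpi}. Its key step is inequality~\eqref{eq:path}, which compares an arbitrary adaptive scheme with plain voting on every sample path.
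\end{rem}

\section{Main Results}
\subsection{Algorithm: When the Workload Exceeds $r_0$}
Set
\[
k=\lceil(1+\epsilon/3)r_0\rceil,\qquad H=\lceil32\Delta^{-2}\ln(32d/\alpha)\rceil .
\]
If $r>2dk$, lower $r$ to $2dk$. This changes~\eqref{eq:U} by at most a constant factor. A worker will be tested for at most $K$ types and will answer at most $B=r-Kk$ further tasks. We take $K=1$ in the sequential protocol and $K=\max\{1,\lfloor r/(2k)\rfloor\}$ in the batch protocol.

\medskip
\noindent\textbf{Algorithm 1 (screening and searching):} Stage 1 runs once, and Stage 3 calls Stage 2 repeatedly.
\begin{itemize}[leftmargin=*]
\item\textit{Stage 1 (Building Reference Tasks):} Take $R=\lceil8d(k+\ln(8d/\alpha))\rceil$ tasks. Give each pair of them to $\lceil Cd^2\Delta^{-4}\ln(R/\alpha)\rceil$ fresh workers. Read the labels from the average answers, and the partition into types from the average products of answers. Keep $k$ \emph{reference tasks} of each type.

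\item\textit{Stage 2 (Screening Workers):} The \emph{test for type $z$} consists of the $k$ reference tasks of that type. Let $S_n$ be the sum of $\ln\xi$ over the first $n$ answers. The worker passes if $\min_{n\le k}S_n\ge-2$ and $S_k\ge\ln(8d)$. A \emph{request} is a nonempty set $G$ of at most $K$ types. A group of $B$ tasks with a common request $G$ is \emph{served} as follows.
\begin{itemize}
\item Sequential, $G=\{z\}$: test fresh workers for $z$ until one passes, dismissing a worker as soon as $S_n<-2$. The worker who passes is \emph{certified for $z$} and answers the $B$ tasks.
\item Batch: give one fresh worker the $B$ tasks and the tests for all types in $G$. The worker is \emph{certified for $z$} on passing the test for $z$ and no other.
\end{itemize}

\item\textit{Stage 3 (Searching for Types and Labels):} Each remaining task keeps $2d$ scores $X_{z,b}$, with $z\in[d]$ and $b\in\{-1,1\}$. At the start of a \emph{cycle}, all scores are zero and live. The task requests $K$ types that have a live score, or all such types if there are fewer.

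When a worker certified for $z$ answers $y$, add $by-\delta-\Delta/2$ to one live score $X_{z,b}$, taking $b=1$ if both are live. Ignore uncertified answers. A score dies when it falls below $-2/\Delta$. If $X_{z,b}$ is live after $H$ updates, the task finishes with label $b$. If all scores die, a new cycle starts.

As long as some $B$ unfinished tasks share a request, serve them. Then label the unfinished tasks by majority voting with fresh workers and target error $\alpha/4$.
\end{itemize}

\begin{thm}\label{thm:ach}
\textit{Under the assumptions of Section~\ref{sec:model}, if $r\ge(1+\epsilon)r_0$, then}
\[
L^*_\seq\le C\min\{L_\mv,U_\seq\},\qquad L^*_\bat\le C\min\{L_\mv,U_\bat\}.
\]
\end{thm}

\begin{rem}
The two factors of $U_\seq$ come from two searches. A task needs about $(d+\lambda)/\Delta^2$ certified answers. A certified worker costs about $d/\Delta^2$ queries to find, and this cost is shared by about $r$ answers. At finite $m$, Algorithm 1 also has a total overhead that does not depend on $m$. It is polynomial in $(d,1/\Delta,\lambda)$ in the sequential protocol. In the batch protocol our bound on it contains a factor $d^K$, so the number of tasks needed to absorb it can be exponential.
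\end{rem}

\begin{pf}
Voting costs at most $CL_\mv$. By~\eqref{eq:mv}, this also settles the case $d<d_0$. Let $d\ge d_0$. Then $k\le(1+\epsilon/2)r_0$, and hence $B\ge\epsilon r/4$.

\textit{Reference tasks.} By the Chernoff bound, every type has at least $k$ of the $R$ tasks, except with probability $\alpha/8$. For a fresh worker $j$, given the labels and types of the tasks,
\[
\E\, m_{ij}=a_is,\qquad
\E\, m_{ij}m_{i'j}=a_ia_{i'}\left(\delta^2+\frac{2\delta\Delta}{d}+\frac{\Delta^2}{d}\ind\{t_i=t_{i'}\}\right).
\]
By Hoeffding's inequality, all these means are estimated within $\Delta^2/(3d)$, except with probability $\alpha/8$. Since $s\ge\Delta^2/d$, this determines the labels and the partition. Until the last paragraph, we condition on the success of Stage 1 and on all task labels and types.

\textit{Screening.} For an unmatched worker, $\E e^{S_k}=1$, so the test is passed with probability at most $1/(8d)$. For a matched worker, $e^{-S_n}$ is a martingale, so $S_n$ falls below $-2$ with probability at most $e^{-2}$. Moreover, $S_k$ has mean at least $(1+\epsilon/3)\ln d$ and variance at most $C\ln d$. By Chebyshev's inequality, a matched worker passes with probability at least $3/4$.

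Thus, for each $z\in G$, a tested worker has type $z$ and is certified for $z$ with probability at least $\frac1d\cdot\frac34\cdot\frac78\ge\frac1{2d}$. The worker is wrongly certified for $z$ with probability at most $\frac1{8d}$. A worker certified for $z$ therefore has type $z$ with probability at least $4/5$, independently of all earlier services.

In the sequential protocol, Wald's identity bounds the expected length of an unmatched test by $C/D(q\|p)$. A candidate therefore costs at most $k/d+C/\Delta^2=O(\Delta^{-2})$ queries in expectation, and a certified worker costs $O(d/\Delta^2)$.

\textit{Searching.} Fix a task $i$. Given the earlier services and the certificate, an update of $X_{t_i,a_i}$ has mean at least $\Delta/4$. An update of any other score has mean at most $-\Delta/4$. Each update lies in an interval of length two, so Hoeffding's lemma applies. For the true score, $e^{-\Delta X/2}$ is a supermartingale. That score dies with probability at most $1/e$, and the expected number of cycles is at most two. For any other score, $e^{\Delta X/4+n\Delta^2/32}$ is a supermartingale, where $n$ counts its updates. Hence
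\[
\pr(\text{the score is live after $n$ updates})\le e^{1/2-n\Delta^2/32}.
\]
Taking $n=H$ and summing over scores and cycles shows that the search outputs a wrong label with probability at most $\alpha/4$. Summing over $n$ shows that the expected number of updates for the task is at most
\[
Cd/\Delta^2+2H\le C(d+\lambda)/\Delta^2 .
\]

\textit{Cost.} A sequential service produces $B$ updates at a conditional expected cost of at most $B+Cd/\Delta^2$. The cost per task is therefore $O(U_\seq)$.

A batch service costs at most $r/B\le4/\epsilon$ queries per served task, so it suffices to count the services of a task. A service with $|G|=K$ produces an update with probability at least $K/(2d)$. The expected number of such services is at most $Cd(d+\lambda)/(K\Delta^2)$. Once $|G|<K$, the request contains every live type for the rest of the cycle. Each such type receives an update with probability at least $1/(2d)$ per service, and can receive at most $2H$ updates. By the Chernoff and union bounds, the cycle outlasts the next $8dH$ services with probability at most $de^{-H/2}\le1/2$. This phase thus takes at most $16dH$ services per cycle in expectation. Since $K\ge\max\{1,r/(4k)\}$, the total is $O(U_\bat)$.

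There are at most $d^K$ different requests, so fewer than $d^KB$ tasks are left for the final vote. Their cost and that of Stage 1 are bounded independently of $m$.

Finally, let $A$ be the resulting bound on the expected number of queries after a successful Stage 1. Abort with arbitrary labels if Stage 1 does not return $d$ classes of size at least $k$, or if the later queries are about to exceed $4A/\alpha$. By Markov's inequality this adds at most $\alpha/4$ to the error, so~\eqref{eq:err} holds. Failures of Stage 1 add at most $A$ to the expected number of queries.
\end{pf}

\subsection{Converse: Optimality and the Workload Threshold}
The following lower bounds hold for every number of tasks $m$, under the assumptions of Section~\ref{sec:model}.

\begin{thm}\label{thm:conv}
\textit{Let $r\ge r_0$. Every sequential scheme with workload $r$ that satisfies~\eqref{eq:err} has $L\ge c\min\{L_\mv,U_\seq\}$. Every such batch scheme has $L\ge c\min\{L_\mv,U_\bat\}$.}
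\end{thm}

\begin{thm}\label{thm:thr}
\textit{Fix $\epsilon\in(0,1)$. There is $\kappa>0$, depending only on $\epsilon$ and $p_{\max}$, such that the following holds as $d\to\infty$, uniformly in the other parameters subject to $\lambda\le d^{\kappa/2}$. If $r\le(1-\epsilon)r_0$, every sequential scheme with workload $r$ that satisfies~\eqref{eq:err} has $L\ge(1-o(1))L_\mv$. In particular, for $q=1/2$,}
\[
\frac{L^*_\seq}{L_\mv}=\begin{cases}1+o(1),& r\le(1-\epsilon)r_0,\\ O(1/\ln d),& r\ge(1+\epsilon)r_0,\end{cases}
\qquad
\frac{L^*_\bat}{L_\mv}=\begin{cases}1+o(1),& r\le(1-\epsilon)r_0,\\ O(1/\lambda+1/d),& r\ge(1+\epsilon)r_0.\end{cases}
\]
\end{thm}

\begin{rem}
Let $q=1/2$, and fix $p$ and $\alpha$. The cost $O(d\ln d)$ of~\cite{sl,kc} is attainable exactly when $r=\Omega(d/\ln d)$ in the sequential protocol, and exactly when $r=\Omega(d)$ in the batch protocol. At $r=d$, the optimal costs in the sequential, batch and non-adaptive protocols are
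\[
\Theta(d),\qquad\Theta(d\ln d),\qquad\Theta(d^2).
\]
The last follows from Lemmas~\ref{lem:worker}(d) and~\ref{lem:task} below, together with ordinary majority voting. So in the protocol where adaptivity saves only a constant factor for worst-case Dawid-Skene crowds~\cite{kos}, it saves a factor of order $d/\ln d$ for specialists.
\end{rem}

The proofs rest on two lemmas. The first limits how fast a scheme can identify workers. The second shows that a scheme that identifies too few workers is no better than voting.

Index time by the number $n$ of queries made, and let $T$ be the final time. Let $\mathcal F_n$ be generated by the seed, the first $n$ answers, and the labels and types of \emph{all} tasks. Put $\pi_{j,n}(z)=\pr(w_j=z\mid\mathcal F_n)$. Let $u$ be the uniform distribution on $[d]$, $\|\cdot\|$ the Euclidean norm, and $n_j$ the final number of answers of worker $j$.

\begin{lem}\label{lem:worker}
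\textit{Every worker $j$ satisfies
\begin{equation}\label{eq:beta}
\E\|\pi_{j,T}-u\|^2\le\beta\,\E n_j ,
\end{equation}
where one may take
\begin{enumerate}[label=(\alph*)]
\item $\beta=C\Delta^2/d$ for every scheme;
\item $\beta=C\Delta^2/(d\ln d)$ for batch schemes;
\item $\beta=C\Delta^2/d^{1+\kappa}$ if $r\le(1-\epsilon)r_0$ and $d\ge d_0$, with $\kappa=\kappa(\epsilon,p_{\max})\in(0,1)$;
\item $\beta=C\Delta^2/d^2$ for non-adaptive schemes with $r\le d/\Delta^2$.
\end{enumerate}
Moreover, in every scheme the expected number of matched answers of $j$ is at most $C(1+r\Delta^2)\E n_j/d$.}
\end{lem}

\begin{pf}
Let $\Q$ be the law of the run when worker $j$ is unmatched to every task. Let $\ell_n(z)$ be the product of $\xi$ over the answers of $j$ to tasks of type $z$ up to time $n$, and let $\bar\ell_n=\frac1d\sum_z\ell_n(z)$. On $\mathcal F_n$, the densities of $\pr(\cdot\mid w_j=z)$ and $\pr$ with respect to $\Q$ are $\ell_n(z)$ and $\bar\ell_n$. Hence $\pi_{j,n}(z)=\ell_n(z)/(d\bar\ell_n)$. Define
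\[
\phi(x)=x-1-\ln x,\qquad \psi(x)=\frac{(x-1)^2}{x+d}.
\]
Since $\phi(x)\ge(x-1)^2/(2\max\{1,x\})$, we have $\psi\le2\phi$ everywhere and $\psi\le4\phi/d$ on $(0,2)$.

If $\bar\ell\ge1/2$, then $3d\bar\ell\ge\ell(z)+d$. As $u$ is the constant vector closest to $\pi$,
\[
\bar\ell\,\|\pi-u\|^2\le\bar\ell\sum_z\left(\frac{\ell(z)-1}{d\bar\ell}\right)^2\le\frac3d\sum_z\psi(\ell(z)).
\]
Also $\|\pi-u\|^2\le1$ always. So for any stopping time $\tau\le T$ that equals $T$ whenever $\bar\ell_\tau\ge1/2$,
\begin{equation}\label{eq:basic}
\E\|\pi_{j,T}-u\|^2\le\Q(\bar\ell_\tau<1/2)+\frac3d\sum_z\E_\Q\psi(\ell_\tau(z)).
\end{equation}

\textit{Part (a).} Let $\tau$ be the first time that $\bar\ell_n<1/2$, or $T$ if there is none. Let $n_j(\tau)$ count the answers of $j$ up to $\tau$. Before $\tau$ the density of $\pr$ is at least $1/2$, so $\E_\Q n_j(\tau)\le2\E n_j$. Under $\Q$, each answer of $j$ raises $\sum_z\phi(\ell(z))$ by $D(q\|p)$ in conditional expectation. Therefore
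\begin{equation}\label{eq:pot}
\Phi:=\frac1d\sum_z\E_\Q\phi(\ell_\tau(z))\le\frac{C\Delta^2}{d}\,\E n_j .
\end{equation}
By convexity, $\Q(\bar\ell_\tau<1/2)\le\Phi/\phi(1/2)$. Now~\eqref{eq:basic} and $\psi\le2\phi$ give (a).

\textit{Matched answers.} Let $\tau_z$ be the first time that $\ell_n(z)\ge2$. At that time $\ell(z)\le4$. Since $\phi(\ell_n(z))$ is a nonnegative $\Q$-submartingale,
\begin{equation}\label{eq:hit}
\Q(\tau_z\le\tau)\le\E_\Q\phi(\ell_\tau(z))/\phi(2).
\end{equation}
Suppose that at a time $n<\min\{\tau,\tau_z\}$ the scheme next asks $j$ about a task of type $z$. The answer is matched with conditional probability $\pi_{j,n}(z)\le4/d$. Any other matched answer requires $\bar\ell_\tau<1/2$ or $\tau_{w_j}\le\tau$. This event has probability at most
\[
\Q(\bar\ell_\tau<1/2)+\frac4d\sum_z\Q(\tau_z\le\tau)\le C\Phi ,
\]
and it accounts for at most $r$ answers. The last claim follows from~\eqref{eq:pot}.

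\textit{Part (b).} Condition on $\mathcal F_n$ at the arrival of $j$; up to that time $\pr$ and $\Q$ agree. Use~\eqref{eq:basic} with $\tau=T$. If the batch contains $k_z$ tasks of type $z$, the $\ell_T(z)$ are independent under $\Q$, with mean one and variance $(1+\chi)^{k_z}-1$.

Call $z$ heavy if $k_z\chi>\frac12\ln d$, and light otherwise. The number $g$ of heavy types is at most $2n_j\chi/\ln d$. If $g>d/4$, the trivial bound $\|\pi-u\|^2\le1\le4g/d$ suffices, so let $g\le d/4$. A light type has variance at most $k_z\chi\sqrt d$. If $\bar\ell_T<1/2$, the sum over light types lies at least $d/4$ below its mean. By Chebyshev's inequality this has probability at most $16n_j\chi d^{-3/2}$. Use $\psi(x)\le(x-1)^2/d$ for light types and $\psi(x)\le x+1$ for heavy types. The right side of~\eqref{eq:basic} is then at most
\[
19n_j\chi d^{-3/2}+6g/d\le Cn_j\Delta^2/(d\ln d).
\]

\textit{Part (c).} Take $\tau$ as in (a). If $\bar\ell_\tau<1/2$, then $\sum_z\ln\ell_\tau(z)<-d\ln2$ by Jensen's inequality. The variable $\sum_z\ln\ell_\tau(z)+D(q\|p)n_j(\tau)$ is a stopped centered random walk under $\Q$, with second moment at most $C\Delta^2\E n_j$. Also $D(q\|p)r\le C\ln d\le d/2$. Hence
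\[
\Q(\bar\ell_\tau<1/2)\le C\Delta^2\E n_j/d^2 .
\]
Next, Hoeffding's lemma applied to $\ln\xi$ for a matched answer gives
\[
\ln\E_\Q\xi^{1+\gamma}\le\gamma D(p\|q)+C\gamma^2\Delta^2\le\gamma(1+\epsilon/2)D(p\|q)
\]
for a small enough constant $\gamma\in(0,1)$. Put $\kappa=\gamma\epsilon/2$. The worker gives at most $r\le(1-\epsilon)r_0$ answers. So on $\{\tau_z\le\tau\}$, optional stopping yields
\[
\E_\Q[\ell_\tau(z)^{1+\gamma}\mid\mathcal F_{\tau_z}]\le16(\E_\Q\xi^{1+\gamma})^r\le16d^{\gamma-\kappa}.
\]
On this event use $\psi(x)\le d^{-\gamma}(1+x^{1+\gamma})$ and~\eqref{eq:hit}. On its complement use $\psi\le4\phi/d$. We obtain
$\E_\Q\psi(\ell_\tau(z))\le Cd^{-\kappa}\E_\Q\phi(\ell_\tau(z))$.
Now~\eqref{eq:basic} and~\eqref{eq:pot} give (c).

\textit{Part (d).} Condition only on the seed. The types of the worker's tasks are independent and uniform. Under $\Q$ the $\ell_T(z)$ are therefore uncorrelated, with mean one and variance $v=(1+\chi/d)^{n_j}-1\le Cn_j\Delta^2/d$. With $\tau=T$, Chebyshev's inequality and $\psi(x)\le(x-1)^2/d$ bound~\eqref{eq:basic} by $7v/d$.
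\end{pf}

\begin{lem}\label{lem:task}
\textit{For every $\eta\in(0,1)$ there are $c_\eta,d_\eta>0$, depending only on $\eta$ and $p_{\max}$, such that the following holds for $d\ge d_\eta$. Suppose a scheme with workload $r$ satisfies~\eqref{eq:err}, and all its workers satisfy~\eqref{eq:beta} with some $\beta\ge\Delta^2/d^2$. Then}
\[
L\ge\min\left\{(1-\eta)L_\mv,\ \frac{c_\eta\, d}{\Delta^2\min\{1,r\beta\}}\right\}.
\]
\end{lem}

\begin{pf}
Fix a task $i$. Let $\mathcal G_n$ be defined like $\mathcal F_n$, but without $t_i$. Let $\pi^{-i}_{j,n}$ be the distribution obtained from the formula for $\pi_{j,n}$ by omitting the factor $\xi$ of the answer $m_{ij}$. Let $\mathcal N_{i,n}$ be the set of workers who have answered $i$ by time $n$. Define the \emph{voting law} $\pr^\circ$ by changing only the answers to task $i$: given $a_i$, they are independent with mean $a_is$, regardless of all types.

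\textit{Pathwise comparison.} Fix the seed and all task labels and types. The probability of a transcript consistent with the scheme is a product over workers, each factor being averaged over that worker's type. If $t_i=z$ and $j\in\mathcal N_{i,n}$, the factor of $j$ is the factor without $m_{ij}$, multiplied by
$\frac12[1+a_im_{ij}(\delta+\Delta\pi^{-i}_{j,n}(z))]$.
Under $\pr^\circ$ the multiplier is $\frac12[1+a_im_{ij}s]$. Therefore
\[
\frac{d\pr}{d\pr^\circ}\bigg|_{\mathcal G_n}=\frac1d\sum_{z}\prod_{j\in\mathcal N_{i,n}}(1+x_j(z)),\qquad
x_j(z)=\frac{a_im_{ij}\Delta\,(\pi^{-i}_{j,n}(z)-1/d)}{1+a_im_{ij}s}.
\]
We have $1+x_j(z)\ge1-p_{\max}$, so $\ln(1+x_j(z))\ge x_j(z)-Cx_j(z)^2$. Moreover $\sum_zx_j(z)=0$ on every transcript, however the queries were chosen. The inequality of arithmetic and geometric means thus gives
\begin{equation}\label{eq:path}
\frac{d\pr}{d\pr^\circ}\bigg|_{\mathcal G_n}\ge e^{-W_{i,n}},\qquad
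W_{i,n}:=\frac{C_1\Delta^2}{d}\sum_{j\in\mathcal N_{i,n}}\|\pi^{-i}_{j,n}-u\|^2 ,
\end{equation}
for a constant $C_1$. Note that $W_{i,n}$ is computed without using $a_i$ or $t_i$.

\textit{Size of $W$.} Let $e_{t_i}$ be the point mass at $t_i$, and let $\xi$ belong to $m_{ij}$. Then
\[
\pi^{-i}_{j,n}-\pi_{j,n}=\frac{(\xi^{-1}-1)\pi_{j,n}(t_i)}{1+(\xi^{-1}-1)\pi_{j,n}(t_i)}\,(e_{t_i}-\pi_{j,n}).
\]
The norm of this vector is at most $C\Delta(1/d+\|\pi_{j,n}-u\|)$. Hence $\|\pi^{-i}_{j,n}-u\|^2\le C(V_j+\Delta^2/d^2)$, where $V_j=\max_n\|\pi_{j,n}-u\|^2\le1$. Since $\pi_{j,n}$ is a $\pr$-martingale, Doob's inequality gives $\E V_j\le4\beta\E n_j$. As $n_j\le r$, it follows that $\E[n_jV_j]\le\min\{1,4r\beta\}\E n_j$. Summing over tasks,
\begin{equation}\label{eq:W}
\frac1m\sum_i\E\max_nW_{i,n}\le\frac{C\Delta^2}{d}\min\{1,r\beta\}\,L .
\end{equation}

\textit{Reduction to a sequential test.} Let $\zeta>0$ be a small number depending on $\eta$. If the right side of~\eqref{eq:W} exceeds $\zeta^2$, the second bound of the lemma holds. Suppose it does not. Let $\sigma_i$ be the first time that $W_{i,n}>\zeta$, or $T$ if there is none. By Markov's inequality, such a crossing has probability at most $\zeta$ on average over $i$. A query changes at most one term of $W_{i,n}$, so $W_{i,\sigma_i}\le\zeta+C_1/d\le2\zeta$ for $d\ge d_\eta$. By~\eqref{eq:path},
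\begin{equation}\label{eq:dom}
\pr^\circ\le e^{2\zeta}\,\pr\quad\text{on }\mathcal G_{\sigma_i}.
\end{equation}

Let $g_i$ and $h_i$ be the $\pr^\circ$-probabilities of finishing without a crossing and with a correct, respectively wrong, label for $i$. By~\eqref{eq:dom}, their averages satisfy $\bar g\ge1-e^{2\zeta}(\alpha+\zeta)$ and $\bar h\le e^{2\zeta}\alpha$.

Compare $\pr^\circ$ with the law in which the answers to $i$ have mean $-a_is$. Since $a_i$ is uniform, this change exchanges $g_i$ and $h_i$. Each answer to $i$ contributes $s\ln\rho$ to the divergence between the two laws, and other answers contribute nothing. The chain rule, data processing and~\eqref{eq:dom} give
\[
D(g_i\|h_i)\le (s\ln\rho)\,\E^\circ|\mathcal N_{i,\sigma_i}|\le e^{2\zeta}(s\ln\rho)\,\E|\mathcal N_{i,T}| .
\]
Average over $i$ and use the convexity and monotonicity of $D$. For small $\zeta$,
\[
e^{2\zeta}(s\ln\rho)L\ge D\big(1-e^{2\zeta}(\alpha+\zeta)\,\big\|\,e^{2\zeta}\alpha\big).
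\]
The ratio of the right side to $D(1-\alpha\|\alpha)\asymp\lambda$ tends to one as $\zeta\to0$, uniformly in $\alpha\le1/4$. Indeed, the term $x\ln(1/y)$ of $D(x\|y)$ changes by $O(\zeta\lambda)$, and the remaining terms are uniformly continuous on $[0,1]\times[0,1/2]$. For small enough $\zeta$ we conclude that $L\ge(1-\eta)L_\mv$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:conv}]
Each of $U_\seq$ and $U_\bat$ is a sum of at most three terms $X$ treated below. It suffices to prove $L\ge c\min\{L_\mv,X\}$ for each term. We use $\lambda/\delta^2\ge cL_\mv$, with $1/0=\infty$.

\textit{The terms containing $\lambda$.} Let $\mu Lm$ be the expected number of matched answers. Reveal all task and worker types, and compare the true law with the law in which the answers to $i$ have their means negated. An unmatched answer to $i$ contributes at most $C\delta^2$ to the divergence, and a matched one at most $C(\delta^2+\Delta^2)$. Data processing and averaging over $i$, as above, give
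\begin{equation}\label{eq:acc}
c\lambda\le(\delta^2+\mu\Delta^2)L .
\end{equation}
For $d<d_0$ this already gives $L\ge cL_\mv$, so assume $d\ge d_0$. Since $r\ge r_0$ implies $r\Delta^2\ge c$, Lemma~\ref{lem:worker} gives $\mu\le\min\{1,Cr\Delta^2/d\}$. Thus~\eqref{eq:acc} handles $X=\lambda\Delta^{-2}(1+d/(r\Delta^2))$. In the batch protocol a worker's tasks are chosen independently of that worker's type, so $\mu=1/d$. This handles $X=d\lambda/\Delta^2$.

\textit{The search terms.} Apply Lemma~\ref{lem:task} with $\eta=1/2$. With Lemma~\ref{lem:worker}(a) it handles $X=d\Delta^{-2}(1+d/(r\Delta^2))$, which completes the sequential case. With Lemma~\ref{lem:worker}(b) it handles $X=d^2\ln d/(r\Delta^4)$ for batch schemes.

\textit{The batch term $X=d\Delta^{-2}\ln d$.} We may assume $\lambda\le\ln d$, since otherwise $d\lambda/\Delta^2$ is larger. Let $N=\lfloor20L\rfloor$. We may also assume $N\chi\le\frac12d\ln d$, since otherwise $L\ge cX$.

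For a task $i$, draw in advance a sequence of pairs (worker type, answer to $i$), independent given $(t_i,a_i)$. Give the $n$-th pair to the $n$-th worker whose batch contains $i$, and simulate the rest of the run with independent randomness. This produces the correct law, because each batch is chosen before its worker answers. Whether $i$ receives at most $N$ answers, and its output label in that case, are randomized functions of the first $N$ pairs.

Given $a_i$, compare the law of these $N$ pairs with the law in which the types are uniform and every answer has mean $a_i\delta$. The likelihood ratios for the $d$ values of $t_i$ are uncorrelated, and each has second moment $(1+\chi/d)^N\le\sqrt d$. The $\chi^2$-divergence of their average is at most $d^{-1/2}$, so the total variation distance is at most $d^{-1/4}$.

On average over $i$, a task receives more than $N$ answers with probability at most $1/20$. Under the comparison law, the average probability of a correct label within $N$ answers is therefore at least $1-\alpha-\frac1{20}-d^{-1/4}$. That of a wrong label within $N$ answers is at most $\alpha+d^{-1/4}$. Negating the mean of the answers as before gives, for $d\ge d_0$,
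\[
CN\delta^2\ge D\left(1-\alpha-\tfrac1{20}-d^{-1/4}\,\Big\|\,\alpha+d^{-1/4}\right)\ge c\min\{\lambda,\ln d\}=c\lambda .
\]
Hence $L\ge c\lambda/\delta^2\ge cL_\mv$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:thr}]
Take $\kappa$ and $\beta$ from Lemma~\ref{lem:worker}(c). Since $r\Delta^2\le C\ln d$, the second term in Lemma~\ref{lem:task} is at least $c\,c_\eta d^{2+\kappa}/(\Delta^2\ln d)$. By~\eqref{eq:mv}, $L_\mv\le Cd^{2+\kappa/2}/\Delta^2$. So for every fixed $\eta$ and all large $d$, we have $L\ge(1-\eta)L_\mv$.

For $q=1/2$ we have $s\le1/d$, so sequential majority voting attains $(1+o(1))L_\mv$ in both protocols. The bounds for $r\ge(1+\epsilon)r_0$ follow from Theorem~\ref{thm:ach}, using $r\Delta^2\ge c\ln d$ and $L_\mv\asymp d^2\lambda/\Delta^2$.
\end{pf}

\section{Conclusions}
We determined the optimal order of the cost of adaptive labeling in the $d$-type specialization model, for many tasks, known parameters, $p$ bounded away from one, and workloads $r\ge(1+\epsilon)r_0$. The result covers both sequential and batch assignment. For $q=1/2$, fixed target error and large $d$, it also gives a sharp answer to the question of when majority voting can be beaten: each worker must be available for about $\ln d/D(p\|1/2)$ tasks.

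We have not determined the leading constants above the threshold, or the cost inside the window $r=(1+o(1))r_0$. Below the threshold, our characterization excludes extremely small errors, with $\ln(1/\alpha)>d^{\kappa/2}$. It also remains open whether the batch law can be attained with polynomially many tasks.

\end{document}
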